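\documentclass[12pt, letterpaper]{article}

\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\DeclareMathOperator{\Neg}{neg}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}

\title{The Number of Multipliers in Piecewise M-Stationarity and the
Size of Branching Proofs for Mathematical Programs with
Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a B-stationary point of a mathematical program with complementarity
constraints (MPCC) where MPCC-GCQ holds, each of the exponentially many
branch problems has a KKT multiplier. This paper asks how many different
multipliers are needed. Let $r$ be the dimension of the set of weakly
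stationary multipliers, projected onto the biactive components.
First, we prove that $\binom{2r}{r}$ multipliers serve all the branches,
whatever the number of biactive constraints, and that piecewise
M-stationarity holds with at most $90^r$ multipliers.
Then, we show that the natural guess $2^r$ is false: some linear MPCCs
satisfying MPCC-MFCQ need $\Omega(2.09^r)$ multipliers.
Finally, we construct linear MPCCs satisfying MPCC-MFCQ for which $2^r$
multipliers suffice, while every tree that proves B-stationarity by
branching on complementarity pairs and pruning with linear relaxations
has $2^{\Omega((r/\log r)^{3/2})}$ leaves.
\end{abstract}

\noindent
{\bf Keywords:} Complementarity constraints; B-stationarity; Piecewise
M-stationarity; Nonunique multipliers; Branch and bound; Helly-type
theorems

\section{Introduction}

The subject of this paper is the mathematical program with
complementarity constraints (MPCC)
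\begin{equation} \label{mpcc}
\begin{aligned}
\min \quad &f(z) \\
{\rm s.t.} \quad &g(z) \leq 0, \quad h(z) = 0,\\
&0 \leq G(z) \perp H(z) \geq 0,
\end{aligned}
\end{equation}
with continuously differentiable functions on $\R^n$. Fix a feasible
point $\bar z$, let $I_g$ be the set of active inequalities $g_i$, and
sort the complementarity pairs into
\begin{equation*}
\begin{aligned}
\alpha &= \{i \,|\, G_i(\bar z) = 0 < H_i(\bar z)\},\\
\gamma &= \{i \,|\, G_i(\bar z) > 0 = H_i(\bar z)\},\\
\beta &= \{i \,|\, G_i(\bar z) = 0 = H_i(\bar z)\}.
\end{aligned}
\end{equation*}
The pairs in $\beta$ are called biactive. A weakly stationary multiplier
is a solution of
\begin{equation} \label{wstat}
\begin{aligned}
0 = {}&\nabla f(\bar z) + \sum_{i \in I_g} \lambda^g_i \nabla g_i(\bar z)
 + \sum_{i} \lambda_i^h \nabla h_i(\bar z) \\
 &- \sum_{i \in \alpha \cup \beta} \lambda^G_i \nabla G_i(\bar z)
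 - \sum_{i \in \gamma \cup \beta} \lambda^H_i \nabla H_i(\bar z),
 \qquad \lambda^g \geq 0 .
\end{aligned}
\end{equation}
The point $\bar z$ is weakly stationary if such a multiplier exists.
The multiplier, and with it the point, is called
\begin{itemize}
\item S-stationary, if no $\lambda_i^G$ or $\lambda_i^H$ with
$i \in \beta$ is negative;
\item M-stationary, if for $i \in \beta$ one of
$\lambda_i^G, \lambda_i^H$ can be negative only when the other is zero.
\end{itemize}

\subsection{B-Stationarity and Branch Multipliers}

The point $\bar z$ is B-stationary if $\nabla f(\bar z)^T d \geq 0$ for
every direction $d$ tangent to the feasible set. The usual test for this
property is the linear program with complementarity constraints (LPCC)
\begin{equation}\label{lpcc}
\begin{aligned}
\min \quad &\nabla f(\bar z)^T d \\
{\rm s.t.} \quad
&\nabla g_i(\bar z)^T d \leq 0, \; i \in I_g, \qquad
 \nabla h(\bar z)^T d = 0,\\
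&\nabla G_i(\bar z)^T d = 0, \; i \in \alpha, \qquad
 \nabla H_i(\bar z)^T d = 0, \; i \in \gamma,\\
&0 \leq \nabla G_i(\bar z)^T d \perp \nabla H_i(\bar z)^T d \geq 0,
 \; i \in \beta .
\end{aligned}
\end{equation}
The feasible cone of (\ref{lpcc}) contains the tangent cone, and MPCC-GCQ
is the assumption that the two have the same dual cone. It holds, for
example, when all constraints are affine. Under MPCC-GCQ, $\bar z$ is
B-stationary exactly when (\ref{lpcc}) has optimal value zero. The
stronger conditions MPCC-LICQ and MPCC-MFCQ are LICQ and MFCQ for the
nonlinear program in which all active $G_i$ and $H_i$ are fixed at zero.

Each partition $(\beta_1,\beta_2)$ of $\beta$ defines a branch problem.
In it, the complementarity constraints are replaced by
$G_i = 0 \leq H_i$ for $i \in \alpha \cup \beta_1$ and by
$G_i \geq 0 = H_i$ for $i \in \gamma \cup \beta_2$. Its KKT multipliers at
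$\bar z$ are the solutions of (\ref{wstat}) with
\begin{equation} \label{kkt}
\lambda_i^H \geq 0, \; i \in \beta_1, \qquad
\lambda_i^G \geq 0, \; i \in \beta_2 .
\end{equation}
By Farkas' lemma, (\ref{lpcc}) has value zero if and only if each of the
$2^{|\beta|}$ branch problems has a KKT multiplier. Wang and Biegler
\cite{wb} call $\bar z$ \emph{piecewise M-stationary} if these multipliers
can all be chosen M-stationary. One multiplier can serve many branches,
so the size of such a certificate is the number of \emph{different}
multipliers in it. That number is what we study.

\subsection{Nonunique Multipliers}

Under MPCC-LICQ the multiplier is unique and must serve every branch, so
B-stationarity is S-stationarity \cite{lpr}, \cite[Theorem 4]{ss}. Pang
and Fukushima \cite{pf} and Ye \cite{ye} gave weaker rank conditions that
simplify the test in a similar way. Under MPCC-MFCQ, one multiplier is no
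longer enough \cite[Example 3]{ss}.

Without rank conditions, the literature has concentrated on the signs of
the multipliers. Flegel and Kanzow \cite{fk} proved M-stationarity under
MPCC-GCQ, and Harder \cite{harder1} obtained it by taking convex
combinations of branch multipliers. Harder \cite{harder2} then applied a
fixed-point argument to such combinations and derived sign conditions
between M- and S-stationarity. Gfrerer's extended M-stationarity
\cite{gfrerer} uses a multiplier for every critical direction. Wang and
Biegler \cite{wb} state the equivalence of piecewise M-stationarity and
B-stationarity under MPCC-GCQ, and they use it to shorten (\ref{lpcc}).
Their proof treats a branch multiplier and a Clarke-type multiplier as the
same vector. We do not use that step, and the equivalence follows again
from our results. None of these works bounds the number of multipliers
independently of $|\beta|$.

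On the computational side, Nurkanovi\'c and Leyffer \cite{nl} solve LPCCs
such as (\ref{lpcc}) by branch and bound, and report that the root node
typically suffices. Hu et al.\ \cite{hlzz} use randomly chosen branches.
The logical Benders method of \cite{benders} collects dual solutions of an
LPCC until they account for every branch, which is again a certificate of
the kind considered here.

The question also has a geometric side. Let $r$ be the dimension of the
set of vectors $(\lambda^G_\beta,\lambda^H_\beta)$ arising from
(\ref{wstat}). The conditions (\ref{kkt}) select one half-space from each
of $|\beta|$ pairs in an $r$-dimensional space. Counting sign patterns
shows that $O(|\beta|^r)$ multipliers suffice for fixed $r$. The colorful
Helly theorem of Kalai and Meshulam \cite{km}, recently refined by Rao
\cite{rao}, yields a multiplier that is nonnegative on all but $r$ pairs.
Such a multiplier may serve only a small fraction of the branches. We know
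of no published bound in terms of $r$ alone for serving all of them.

\subsection{Outline}

Section \ref{sec:def} introduces multiplier covers.
Section \ref{sec:upper} contains the main result: at a B-stationary point
where MPCC-GCQ holds, $\binom{2r}{r}$ multipliers serve all the branches,
and $90^r$ do if they are required to be M-stationary. The case $r=0$
includes the classical theorem under MPCC-LICQ.
Section \ref{sec:lower} gives linear MPCCs that need
$2^r(11/4)^{\lfloor r/22\rfloor}$ multipliers. The worst case is therefore
$2^{\Theta(r)}$ in both versions, with a base strictly larger than two. We
do not determine the exact base.
Section \ref{sec:tree} shows that branch and bound with linear
relaxations, and without cutting planes, can need
$2^{\Omega((r/\log r)^{3/2})}$ leaves on (\ref{lpcc}) under every
branching rule.

\section{Multiplier Covers} \label{sec:def}

\subsection{Definition}

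Put $E = \beta \times \{G,H\}$ and regard
$(\lambda_\beta^G,\lambda_\beta^H)$ as a vector $\lambda \in \R^E$. Let
$\Lambda(\bar z) \subseteq \R^E$ be the polyhedron of all such vectors
arising from (\ref{wstat}). Its dimension $r$ is at most the number of
active constraint gradients minus their rank. In particular, if the $G_i$
and $H_i$ are distinct variables, then $r$ is at most the number of active
constraints among $g$ and $h$.

The elements $(i,G)$ and $(i,H)$ are \emph{partners}. We write $\bar e$
for the partner of $e$, and $\bar\rho = \{\bar e \,|\, e \in \rho\}$ for
$\rho \subseteq E$. A \emph{partial branch} is a set $\rho$ with
$\rho \cap \bar\rho = \emptyset$. A \emph{branch} is a partial branch with
$|\beta|$ elements. The partition $(\beta_1,\beta_2)$ corresponds to the
branch $(\beta_1 \times \{H\}) \cup (\beta_2 \times \{G\})$, which indexes
the conditions (\ref{kkt}). For $\lambda \in \R^E$, let
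\begin{equation*}
\Neg(\lambda) = \{ e \in E \,|\, \lambda_e < 0\}.
\end{equation*}

\begin{definition}
Let $\Lambda \subseteq \R^E$ be convex.
\begin{enumerate}[label=(\roman*)]
\item A vector $\lambda$ covers a branch $\sigma$ if
$\Neg(\lambda) \cap \sigma = \emptyset$. It is an M-multiplier if
$\lambda_{\bar e} = 0$ for all $e \in \Neg(\lambda)$.
\item A cover is a subset of $\Lambda$ that contains, for every branch, a
vector covering it. An M-cover is a cover made of M-multipliers. The set
$\Lambda$ is complete if it has a cover.
\item The negative sets of $\Lambda$ are the sets $\Neg(\lambda)$ with
$\lambda \in \Lambda$. Minimality of a negative set refers to inclusion.
\end{enumerate}
\end{definition}

Thus (\ref{lpcc}) has value zero if and only if $\Lambda(\bar z)$ is
complete, and $\bar z$ is piecewise M-stationary if and only if
$\Lambda(\bar z)$ has an M-cover. Every complete polytope comes from a
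well-behaved problem.

\begin{lem} \label{lem:real}
Let $P = \conv\{\lambda^1,\dots,\lambda^N\} \subseteq \R^E$ be complete.
The origin is a global minimizer of the linear MPCC
\begin{equation} \label{model}
\min \; t \quad {\rm s.t.} \quad
(\lambda^j)^T (x,y) \leq t, \; j = 1,\dots,N, \qquad
0 \leq x \perp y \geq 0,
\end{equation}
MPCC-MFCQ holds there, and $\Lambda(0) = P$.
\end{lem}

\begin{proof}
System (\ref{wstat}) says that the $\lambda_j^g$ are nonnegative with sum
one, and that $(\lambda^G,\lambda^H) = \sum_j \lambda_j^g \lambda^j$. The
direction that increases only $t$ verifies MPCC-MFCQ. At a feasible point,
$(x,y)$ is supported in some branch. If $\lambda \in P$ covers this
branch, then $t \geq \lambda^T(x,y) \geq 0$.
\end{proof}

\subsection{Illustrative Examples} \label{sec:eg}

\subsubsection{One degree of freedom}
Let $\beta = \{1\}$ and $P = \conv\{(0,-1),(-1,0)\}$. Problem
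(\ref{model}) minimizes $\max\{-x,-y\}$ subject to complementarity. Here
$r=1$. Each of the two branches is covered by one endpoint of $P$ and by
no other point, so two multipliers are needed.

\subsubsection{Products}
Call a family of branches \emph{separated} if no point of $\Lambda$ covers
two of its members. Every cover is at least as large as every separated
family. A product of complete polytopes, on disjoint sets of pairs, is
complete. Dimensions add, and the product of separated families is
separated. Hence $r$ copies of the first example need $2^r$ multipliers.
This suggests that each degree of freedom pays for one binary choice. We
shall see that the suggestion is right up to a constant factor in the
exponent, but not exactly.

\section{Covers of Bounded Size} \label{sec:upper}

\subsection{Main Result}

\begin{thm} \label{thm:main}
Let $\Lambda \subseteq \R^E$ be a complete convex set of dimension at most
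$r$.
\begin{enumerate}[label=(\roman*)]
\item At most $\binom{2r}{r}$ minimal negative sets of $\Lambda$ have $r$
or fewer elements, and every branch is disjoint from one of them.
\item $\Lambda$ has an M-cover of at most $90^r$ vectors, each with at
most $r$ negative components.
\end{enumerate}
\end{thm}

\begin{cor} \label{cor:mpcc}
Let $\bar z$ be a weakly stationary point of MPCC (\ref{mpcc}) at which
MPCC-GCQ holds, and let $r = \dim \Lambda(\bar z)$. The following are
equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\bar z$ is B-stationary.
\item Some list of at most $\binom{2r}{r}$ solutions of (\ref{wstat})
contains a KKT multiplier of every branch problem.
\item $\bar z$ is piecewise M-stationary with at most $90^r$ different
multipliers.
\end{enumerate}
\end{cor}

\begin{proof}
Statement (i) is equivalent to completeness of $\Lambda(\bar z)$, which is
implied by (ii) and by (iii). Conversely, (ii) follows by choosing one
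multiplier for each set in Theorem \ref{thm:main}(i), and (iii) follows
from Theorem \ref{thm:main}(ii).
\end{proof}

The proof of the theorem has three steps. We count the least-norm
multipliers that have few negative components. We then construct a
continuous map whose values have negative sets controlled by those
multipliers. A fixed-point argument finds an M-multiplier for each branch
among the values of this map.

\subsection{Least-Norm Multipliers}

Call a polytope $P \subseteq \R^E$ \emph{generic} if, for each
$\lambda \in P$, the coordinates that vanish at $\lambda$ are linearly
independent as linear functions on the direction space of the smallest
face of $P$ containing $\lambda$. Until Section \ref{sec:limit}, $P$ is a
nonempty generic polytope of dimension at most $r$. In particular,
\begin{equation} \label{zeros}
\text{every point of $P$ has at most $r$ zero components.}
\end{equation}

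For $W \subseteq E$, let $p(W)$ be the point of least Euclidean norm in
$\{\lambda \in P \,|\, \Neg(\lambda) \subseteq W\}$, provided that this
polytope is nonempty. List the distinct points $p(W)$ as
$\mu^1,\dots,\mu^J$ in order of nondecreasing norm, and put
$V_j = \Neg(\mu^j)$.

We use the skew Bollob\'as inequality \cite{frankl,kalai}. It states that
if sets $X_j, Y_j$, $j=1,\dots,N$, satisfy $|X_j| \leq s$,
$|Y_j| \leq r$, $X_j \cap Y_j = \emptyset$, and
$X_i \cap Y_j \neq \emptyset$ for $i<j$, then $N \leq \binom{r+s}{r}$.
The count that it gives below is a form of Clarkson's bound on local
minima in arrangements \cite{clarkson}.

\begin{lem} \label{lem:count}
There are sets $B_j \subseteq E \setminus V_j$ with $|B_j| \leq r$ such
that
\begin{enumerate}[label=(\roman*)]
\item $V_i \cap B_j \neq \emptyset$ whenever $i<j$;
\item for each $e \in B_j$, there is $i<j$ with
$V_i \subseteq V_j \cup \{e\}$.
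\end{enumerate}
Moreover, for every integer $s \geq 0$, at most $\binom{r+s}{r}$ indices
$j$ have $|V_j| \leq s$.
\end{lem}

\begin{proof}
By the optimality conditions for polyhedral constraints, $p(W) = \mu^j$
holds exactly when $V_j \subseteq W$ and there is a vector $\eta \geq 0$,
supported in $\{e \notin W \,|\, \mu^j_e = 0\}$, such that $\eta - \mu^j$
lies in the normal cone of $P$ at $\mu^j$. This cone is orthogonal to the
direction space of the smallest face containing $\mu^j$. Genericity
therefore determines $\eta$ uniquely, independently of $W$. Let
$B_j = \supp \eta$. Then $|B_j| \leq r$ by (\ref{zeros}), and
\begin{equation} \label{interval}
p(W) = \mu^j \quad \Longleftrightarrow \quad
V_j \subseteq W \subseteq E \setminus B_j .
\end{equation}

If $i<j$ and $V_i \cap B_j = \emptyset$, then $\mu^i$ is feasible for the
problem that defines $p(E \setminus B_j) = \mu^j$, and its norm is no
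larger. This contradicts uniqueness of the minimizer and proves (i).

For $e \in B_j$, the point $p(V_j \cup \{e\})$ differs from $\mu^j$ by
(\ref{interval}). Since $\mu^j$ is feasible for that problem, the point has
smaller norm than $\mu^j$. It is thus some $\mu^i$ with $i<j$, which
proves (ii).

The last statement is the skew Bollob\'as inequality for the pairs
$(V_j,B_j)$ with $|V_j| \leq s$.
\end{proof}

\subsection{A Continuous Selection}

The points $\mu^j$ need not be M-multipliers. To reach M-multipliers, we
interpolate between them while keeping control of the negative sets. The
recursion below is a continuous analogue of the iterated mapping cones
used for monomial ideals \cite{ht}. Define
\begin{equation*}
O_j = \{ w \in \R^E_+ \,|\, V_i \subseteq \supp w
\text{ for some } i \leq j\}.
\end{equation*}

\begin{lem} \label{lem:psi}
There is a continuous map $\Psi: O_J \to P$ such that, for every
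$w \in O_J$, some index $i$ satisfies
\begin{equation} \label{psi}
V_i \subseteq \supp w, \qquad
\Neg(\Psi(w)) \subseteq (V_i \cup B_i) \cap \supp w .
\end{equation}
\end{lem}

\begin{proof}
We construct such a map $\Psi_j$ on $O_j$ by induction, starting with the
constant map $\Psi_1 = \mu^1$. Let $j \geq 2$. Put
$\pi_i(w) = \prod_{e \in V_i} w_e$, where an empty product is one, and
\begin{equation*}
\kappa = \kappa(w) = \frac{\pi_1(w) + \dots + \pi_{j-1}(w)}{\pi_j(w)}
\in [0,\infty].
\end{equation*}
The numerator and denominator do not vanish together on $O_j$, so
$\kappa$ is continuous there. Also, $\kappa>0$ exactly when
$w \in O_{j-1}$, and $\kappa<\infty$ exactly when
$V_j \subseteq \supp w$.

Let $w'$ agree with $w$ on $V_j \cup B_j$ and vanish elsewhere. We claim
that $w' \in O_{j-1}$ if $0<\kappa<\infty$. In this case $\supp w$
contains $V_j$ and some $V_i$ with $i<j$. By Lemma \ref{lem:count}(i), it
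contains an element $e \in B_j$. Hence $\supp w'$ contains
$V_j \cup \{e\}$, and Lemma \ref{lem:count}(ii) gives the claim. We may
therefore define
\begin{equation*}
\Psi_j(w) = \begin{cases}
\mu^j, & \kappa = 0,\\
(1-\kappa)\mu^j + \kappa \Psi_{j-1}(w'), & 0<\kappa \leq 1,\\
\Psi_{j-1}\bigl(w' + (\kappa-1)(w-w')\bigr), & 1 \leq \kappa \leq 2,\\
\Psi_{j-1}(w), & 2 \leq \kappa \leq \infty .
\end{cases}
\end{equation*}
The formulas agree at $\kappa=1$ and at $\kappa=2$. Continuity at
$\kappa=0$ follows from boundedness of $P$.

If $\kappa \leq 1$, then $\Psi_j(w)$ is a convex combination of points
whose negative sets lie in $\supp w' = (V_j \cup B_j) \cap \supp w$. So
(\ref{psi}) holds with $i=j$. If $\kappa \geq 1$, then $\Psi_j(w)$ is the
value of $\Psi_{j-1}$ at a vector supported in $\supp w$, and (\ref{psi})
is inherited.
\end{proof}

\subsection{An M-Multiplier for Every Branch}

As in \cite{harder2}, we apply a fixed-point theorem to convex
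combinations of branch multipliers. Here it is applied to two maps at
once. One of them produces the M-multiplier, and the other keeps the set
$V_j$ small.

\begin{lem} \label{lem:fix}
Suppose that $P$ is complete. Then every branch is covered by an
M-multiplier $\lambda \in P$ such that $|\Neg(\lambda)| \leq r$ and
$\Neg(\lambda) \subseteq V_j \cup B_j$ for some $j$ with $|V_j| \leq 3r$.
\end{lem}

\begin{proof}
\emph{Two maps on the cube.}
Let the given branch be $\sigma = \{e_i \,|\, i \in \beta\}$. Associate
with $v \in \{0,1\}^\beta$ the branch that contains $e_i$ if $v_i=0$ and
$\bar e_i$ if $v_i=1$, and choose $\lambda^v \in P$ covering it. For
$t \in [0,1]^\beta$, define
\begin{equation*}
F(t) = \sum_{v} \Bigl( \prod_{i:\, v_i=1} t_i
\prod_{i:\, v_i=0} (1-t_i) \Bigr) \lambda^v, \qquad
\hat F(t) = \Psi(\max\{-F(t),0\}),
\end{equation*}
with the maximum taken componentwise. We have $F(t) \in P$. The argument
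of $\Psi$ has support $W=\Neg(F(t))$, and it lies in $O_J$ because $p(W)$
exists. Both maps are continuous, and
$\Neg(\hat F(t)) \subseteq \Neg(F(t))$.

Write $a_i, b_i$ for the components of $F(t)$ at $e_i, \bar e_i$, and
$\hat a_i, \hat b_i$ for those of $\hat F(t)$. Then
\begin{equation} \label{faces}
t_i = 0 \;\Rightarrow\; a_i, \hat a_i \geq 0, \qquad\quad
t_i = 1 \;\Rightarrow\; b_i, \hat b_i \geq 0 .
\end{equation}

\emph{The fixed point.}
Put
\begin{equation*}
\phi_i(t) = \min\bigl\{\hat a_i, \, \max\{a_i, -\hat b_i\}\bigr\}.
\end{equation*}
By Brouwer's theorem, some $t$ equals the projection of $t + \phi(t)$ onto
the cube. If $\phi_i(t)<0$, then $t_i = 0$, which contradicts
(\ref{faces}). Two cases remain for each $i$.
\begin{itemize}
\item If $\phi_i(t)>0$, then $t_i=1$. So $b_i, \hat b_i \geq 0$, and
positivity of $\phi_i$ gives $a_i, \hat a_i > 0$.
\item If $\phi_i(t)=0$, then either $\hat a_i = 0$, or $\hat a_i>0$ and
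$\max\{a_i,-\hat b_i\}=0$. In the latter case $\hat b_i \geq 0$, and one of
$a_i, \hat b_i$ is zero.
\end{itemize}
In every case, $\hat a_i = 0$ or $\hat a_i, \hat b_i \geq 0$. Hence
$\lambda = \hat F(t)$ is an M-multiplier that covers $\sigma$. Each of its
negative components has a zero partner, so $|\Neg(\lambda)| \leq r$ by
(\ref{zeros}).

\emph{Negative components of $F(t)$.}
These occur only at pairs with $\phi_i(t)=0$. By (\ref{zeros}), at most
$r$ pairs have $\hat a_i=0$ or $\hat b_i=0$, and each contributes at most
two negative components. The other pairs with $\phi_i(t)=0$ have $a_i=0$.
There are at most $r$ of them, and each contributes at most one. Thus
$|\Neg(F(t))| \leq 3r$, and (\ref{psi}) provides the index $j$.
\end{proof}

\subsection{Removal of Genericity} \label{sec:limit}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Perturbation.}
Choose one point of $\Lambda$ for each of its negative sets, and let $P_0$
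be the convex hull of these points. It has the same negative sets as
$\Lambda$. For $\epsilon \in \R_+^E$, the polytope $P_0 + \epsilon$ is
complete, since the shift can only shrink negative sets.

This polytope is generic for almost every $\epsilon$. Indeed, suppose that
the coordinates in $I \subseteq E$ are dependent on the direction space of
a face of $P_0$. The projection of that face to $\R^I$ then lies in a
proper affine subspace. It suffices that $-\epsilon_I$ avoid this subspace,
for each of the finitely many choices of the face and of $I$.

\emph{Part (i).}
If $W$ contains no negative set of $P_0$, then
$\max_{\lambda \in P_0} \min_{e \notin W} \lambda_e < 0$, and this persists
under small shifts. So $P_0+\epsilon$ and $\Lambda$ have the same minimal
negative sets for small $\epsilon \geq 0$. Take such an $\epsilon$ for which
$P = P_0 + \epsilon$ is generic. Every minimal negative set $W$ equals
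$\Neg(p(W))$, and is therefore one of the $V_j$. Lemma \ref{lem:count}
with $s=r$ gives the count. By Lemma \ref{lem:fix}, every branch is
disjoint from a negative set with at most $r$ elements, and hence from a
minimal one.

\emph{Part (ii).}
Let $P = P_0+\epsilon$ be generic. Among the M-multipliers given by Lemma
\ref{lem:fix}, keep one for each negative set that occurs. They form an
M-cover, because covering depends only on the negative set. There are at
most $\binom{4r}{r}$ indices $j$ with $|V_j| \leq 3r$, and for each of them
$|V_j \cup B_j| \leq 4r$. The size of this M-cover is thus at most
\begin{equation*}
\binom{4r}{r} \sum_{s=0}^{r} \binom{4r}{s}
\leq \Bigl(\frac{256}{27}\Bigr)^{2r} \leq 90^r ,
\end{equation*}
where we used $\sum_{s \leq r} \binom{4r}{s} \leq 3^r (1+1/3)^{4r}$.

Now let $\epsilon \to 0$ through such shifts, and write each M-cover as a
list of length $90^r$, with repetitions if necessary. Along a subsequence,
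the lists converge to a list in $P_0 \subseteq \Lambda$, and each branch is
covered by an entry in a fixed position. A component that is negative in
the limit is eventually negative. So the limit list is a cover, its entries
are M-multipliers, and each has at most $r$ negative components.
\end{proof}

\subsection{Computational Consequences}

\subsubsection{Finding a cover}

A cover can be computed without enumerating the branches, by a hitting-set
scheme in the style of \cite{reiter}. Keep two lists $\mathcal S$ and
$\mathcal V$ of subsets of $E$, both initially empty, and repeat the
following round.
\begin{enumerate}
\item Choose a set $W \notin \mathcal V$ with $|W| \leq r$ that is minimal
among the sets meeting every member of $\mathcal S$. Stop if there is none.
\item Test whether some $\lambda \in \Lambda(\bar z)$ has
$\lambda_e \geq 0$ for all $e \notin W$. If so, store $\lambda$ and add $W$
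to $\mathcal V$.
\item Otherwise, add to $\mathcal S$ a minimal set
$S \subseteq E \setminus W$ on which no point of $\Lambda(\bar z)$ is
nonnegative.
\end{enumerate}
A round needs at most $2|\beta|+1$ linear programs, if $S$ is found by
deleting one constraint at a time. Helly's theorem gives $|S| \leq r+1$, so
Step 1 is a search over at most $(r+1)^r$ candidates.

\begin{cor}
Let $\bar z$ be B-stationary, let MPCC-GCQ hold there, and let
$r = \dim\Lambda(\bar z)$. The procedure completes at most $2 \cdot 4^r$
rounds and returns a cover of size at most $\binom{2r}{r}$.
\end{cor}

\begin{proof}
Every negative set meets every member of $\mathcal S$. A set $W$ accepted
in Step 2 is therefore a minimal negative set, and at most $\binom{2r}{r}$
sets are accepted. The pairs $(S,W)$ from the other rounds, in
chronological order, satisfy the hypotheses of the skew Bollob\'as
inequality. There are at most $\binom{2r+1}{r} \leq 4^r$ of them. At
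termination, every negative set with at most $r$ elements contains a member
of $\mathcal V$. By Theorem \ref{thm:main}(i), the stored vectors form a
cover.
\end{proof}

\subsubsection{Global optimality for LPCCs}

Theorem \ref{thm:main} also bounds the number of dual solutions in a global
certificate of the type used in \cite{benders}.

\begin{cor}
Consider minimizing $c^T(x,y)$ subject to $A(x,y) = b$ and
$0 \leq x \perp y \geq 0$, where $A$ has $k$ rows. Suppose that the linear
relaxation has a finite optimal value, and let $v \in \R$ be a lower bound
on the objective over the feasible set. Then some list of at most
$\binom{2k}{k}$ vectors $\pi$ with $b^T\pi \geq v$ contains a dual feasible
point for every branch linear program.
\end{cor}

\begin{proof}
The dual of the relaxation is feasible, so the dual of every branch is
feasible. By duality, each of these has a feasible point with
$b^T\pi \geq v$. Thus $\{c - A^T\pi \,|\, b^T\pi \geq v\}$ is complete. Its
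dimension is at most $k$, and Theorem \ref{thm:main}(i) applies.
\end{proof}

\section{Problems That Need More Than $2^r$ Multipliers} \label{sec:lower}

The following construction beats the products of Section \ref{sec:eg}. It
couples $k$ blocks of dimension two in a cycle. In the branches of
interest, one block interrupts the cycle and each of the others makes one
of four choices. The position of the interrupting block is an additional
choice that costs no dimension.

\begin{lem} \label{lem:cycle}
For every $k \geq 2$, there is a complete polytope of dimension at most
$2k$, on $3k$ pairs, with a separated family of $k\,4^{k-1}+1$ branches.
\end{lem}

\begin{proof}
\emph{Construction.}
Take variables $u_j, v_j$, with $j$ counted modulo $k$, and put
$\theta_{j+1} = 1 + 4(u_j+v_j)$. Block $j$ consists of three pairs
$(u,\hat u)$, $(v,\hat v)$, $(a,\hat a)$ of affine functions, where,
omitting the index $j$,
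\begin{equation*}
\begin{aligned}
\hat u &= 2u+v-\theta, &\qquad a &= \theta-2u-5v,\\
\hat v &= u+2v-\theta, &\qquad \hat a &= \theta-5u-2v .
\end{aligned}
\end{equation*}
Together they define an affine map from $\R^{2k}$ to $\R^E$. A branch
selects one function from each pair, and it is covered when all selected
functions are nonnegative.

The selections from the first two pairs of block $j$ determine a number
$c_j$. It is $0$ for $\{u,v\}$, $1/2$ for $\{\hat u,v\}$ and
$\{u,\hat v\}$, and $2/3$ for $\{\hat u,\hat v\}$. Adding the two selected
inequalities gives $u_j+v_j \geq c_j\theta_j$. So every point covering the
branch satisfies
\begin{equation} \label{growth}
\theta_{j+1} \geq 1 + 4c_j\theta_j \qquad \text{for all } j.
\end{equation}
We use the following five points of a block. All entries are to be
multiplied by $\theta$.
\begin{equation*}
\begin{array}{c|cc|cc|cc}
\text{row} & u & \hat u & v & \hat v & a & \hat a \\ \hline
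1 & 1/2 & 0 & 0 & -1/2 & 0 & -3/2 \\
2 & 3 & 4 & -1 & 0 & 0 & -12 \\
3 & 0 & -1/2 & 1/2 & 0 & -3/2 & 0 \\
4 & -1 & 0 & 3 & 4 & -12 & 0 \\
5 & 1/3 & 0 & 1/3 & 0 & -4/3 & -4/3
\end{array}
\end{equation*}

\emph{Branches with some $c_l = 0$.}
Put $u_l=v_l=0$, so that $\theta_{l+1}=1$, and go around the cycle. In each
of the other blocks, use row 1, 2, 3, or 4 according as the branch selects
$\{a,v\}$, $\{a,\hat v\}$, $\{\hat a,u\}$, or $\{\hat a,\hat u\}$. All
selected functions are then nonnegative, and all $\theta_j$ stay positive.
In block $l$ we obtain $a = \hat a = \theta_l > 0$. The branch is covered.

\emph{Branches with all $c_j \geq 1/2$.}
Each map $\theta \mapsto (\theta-1)/(4c_j)$ sends $[-1,0]$ into $[-1,0)$.
Their composition around the cycle has a fixed point. Hence the equations
$\theta_{j+1} = 1+4c_j\theta_j$ have a solution with all $\theta_j<0$. In
block $j$, use row 1, 3, or 5 according as the branch selects
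$\{\hat u,v\}$, $\{u,\hat v\}$, or $\{\hat u,\hat v\}$. Then
$u_j+v_j = c_j\theta_j$, as the definition of $\theta_{j+1}$ requires. The
two selected functions vanish, and $a,\hat a \geq 0$ because
$\theta_j<0$. This branch is covered as well.

The convex hull of one covering vector for each branch is therefore a
complete polytope of dimension at most $2k$.

\emph{The separated family.}
Choose a block $l$ and select $\{u,v,a\}$ in it. In every other block,
select one of
\begin{equation} \label{four}
\{\hat u,v,a\}, \quad \{\hat u,\hat v,a\}, \quad
\{u,\hat v,\hat a\}, \quad \{\hat u,\hat v,\hat a\}.
\end{equation}
This gives $k\,4^{k-1}$ branches. By (\ref{growth}), applied from block $l$
onward, a point covering one of them has all $\theta_j \geq 1$. Add one
further branch, with $c_j \geq 1/2$ in every block.

Suppose that a point covers two branches of this family. Then all
$\theta_j \geq 1$. If the two branches have different $l$, or if one of
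them is the added branch, then (\ref{growth}) gives
$\theta_{j+1} \geq 1+2\theta_j$ for every $j$. This is impossible on a
cycle. Otherwise they make different selections from (\ref{four}) in some
block. The union of these two selections contains $\{a,v,\hat v\}$,
$\{\hat a,u,\hat u\}$, or $\{a,\hat a,\hat u\}$. This contradicts one of the
identities
\begin{equation*}
a+v+2\hat v = -\theta, \qquad \hat a+u+2\hat u = -\theta, \qquad
a+8\hat a+21\hat u = -12\theta . \qedhere
\end{equation*}
\end{proof}

\begin{thm} \label{thm:lower}
For every $r \geq 1$, there is a linear MPCC with a global minimizer
$\bar z$ at which MPCC-MFCQ holds, $\dim\Lambda(\bar z) \leq r$, and every
cover has at least
\begin{equation*}
2^r\,(11/4)^{\lfloor r/22 \rfloor} = \Omega(2.09^r)
\end{equation*}
elements. For $r=8$, there is such a problem that needs at least $2^8+1$.
\end{thm}

\begin{proof}
Lemma \ref{lem:cycle} with $k=11$ gives a separated family of more than
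$(11/4)\,2^{22}$ branches in dimension at most $22$. Take the product of
$\lfloor r/22\rfloor$ copies of this polytope with
$r-22\lfloor r/22\rfloor$ copies of the segment from Section \ref{sec:eg},
and apply Lemma \ref{lem:real}. Note that $2\,(11/4)^{1/22} > 2.09$. For
the last statement, take $k=4$.
\end{proof}

\section{B-Stationarity Verification by Branching} \label{sec:tree}

\subsection{Branching Proofs}

For a partial branch $\rho$, let LP($\rho$) be obtained from (\ref{lpcc})
by dropping the orthogonality conditions and setting to zero the linearized
functions indexed by $\bar\rho$. By Farkas' lemma,
\begin{equation} \label{closed}
\text{LP($\rho$) has value zero} \quad \Longleftrightarrow \quad
\Neg(\lambda) \subseteq \bar\rho \text{ for some }
\lambda \in \Lambda(\bar z).
\end{equation}
A \emph{branching proof} is a binary tree of partial branches with root
$\emptyset$. An inner node $\rho$ has children $\rho \cup \{e\}$ and
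$\rho \cup \{\bar e\}$ for some undecided pair, and at every leaf the linear
program has value zero. This describes branch and bound on (\ref{lpcc})
with an arbitrary branching rule and without cutting planes.

The multipliers at the leaves of a branching proof form a cover.
Conversely, a cover gives a branching proof, by branching on all pairs at
which one of its members is negative. The size of a smallest proof is
therefore bounded in terms of $r$. It is not, however, bounded by any
$C^r$.

\begin{thm} \label{thm:tree}
There is a constant $c>0$ such that, for all sufficiently large $r$, some
linear MPCC with at most $2^r$ inequality constraints and $r2^r$
complementarity pairs has a global minimizer $\bar z$ with the following
properties.
\begin{enumerate}[label=(\roman*)]
\item MPCC-MFCQ holds at $\bar z$, and $\dim \Lambda(\bar z) \leq r$.
\item $\bar z$ is piecewise M-stationary with at most $2^r$ multipliers.
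\item Every branching proof has at least $2^{c\,(r/\log r)^{3/2}}$ leaves.
\end{enumerate}
\end{thm}

In particular, the smallest tree cannot be bounded by $C^r$ times a
polynomial in the numbers of variables and constraints.

\subsection{Reusing Dimensions}

A \emph{tiling} is a family $\mathcal T$ of partial branches such that
every branch contains exactly one member of $\mathcal T$. Two different
members $\tau,\tau'$ must conflict, in the sense that some element of
$\tau$ has its partner in $\tau'$.

\begin{definition}
A tiling $\mathcal T$ is realized in dimension $D$ if there are affine
functions $\ell_e$ on $\R^D$, $e \in E$, and points $p_\tau \in \R^D$,
$\tau \in \mathcal T$, such that for every $\tau$:
\begin{enumerate}[label=(R\arabic*)]
\item the vector $\ell(p_\tau) \in \R^E$ vanishes on $\tau$, and its
negative set is $\bar\tau$;
\item some nonnegative combination of the $\ell_e$, $e \in \tau$, is
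negative at every $p_{\tau'}$ with $\tau' \neq \tau$.
\end{enumerate}
\end{definition}

In this situation, the vectors $\ell(p_\tau)$ are an M-cover of their
convex hull. By (R2), a branch containing $\tau$ is covered by no point of
the hull other than $\ell(p_\tau)$.

The next lemma is the geometric step. We realize a tiling on $q$ pairs in
$2q$ dimensions, but a member $\tau$ occupies only $|\tau|$ of them. The
remaining dimensions can be used again on a smaller scale.

\begin{lem} \label{lem:compose}
Let $\mathcal T$ be a tiling on $q \geq 1$ pairs, and let
$\mathcal T_1 \subseteq \mathcal T$ consist of members with at most $s$
elements. Let $\mathcal U$ be a tiling realized in dimension $D'$. For each
$\tau \in \mathcal T_1$, take a copy of $\mathcal U$ on new pairs, and
replace $\tau$ by the sets $\tau \cup \nu$ with $\nu$ in that copy. The
resulting tiling is realized in dimension $D = \max\{2q,\, D'+s\}$.
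\end{lem}

\begin{proof}
\emph{The outer tiling.}
Use $2q$ of the coordinates of $\R^D$ as the functions $\ell_e(x) = x_e$ for
the pairs of $\mathcal T$. Let $p_\tau$ have entries $0$ on $\tau$, $-1$ on
$\bar\tau$, and $1/q$ elsewhere. Put $\psi_\tau(x) = \sum_{e \in \tau} x_e$.
Since different members conflict,
\begin{equation*}
\psi_\tau(p_{\tau'}) \leq -1 + (q-1)/q < 0 \qquad
\text{for } \tau' \neq \tau .
\end{equation*}

\emph{The points.}
Let $\ell'_e$ and $p'_\nu$ realize $\mathcal U$. For
$\tau \in \mathcal T_1$, the subspace $\{x \,|\, x_e = 0, \, e \in \tau\}$
has dimension at least $D'$. Choose an injective linear map $L_\tau$ from
$\R^{D'}$ into it, and define
\begin{equation*}
p_{\tau \cup \nu} = p_\tau + \delta L_\tau p'_\nu .
\end{equation*}
Call these points the cluster of $\tau$. For $\tau \notin \mathcal T_1$, the
cluster is the single point $p_\tau$. If $\delta>0$ is small, the $2q$ outer
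functions have the same signs throughout the cluster of $\tau$ as at
$p_\tau$. Moreover, $\psi_\tau$ vanishes on this cluster and is negative on
all the others.

\emph{The functions.}
Let $\Pi_\tau$ be an affine left inverse of
$y \mapsto p_\tau + \delta L_\tau y$. To the element $e$ of the copy attached
to $\tau$, assign
\begin{equation*}
\ell_e(x) = \ell'_e(\Pi_\tau x) - C\psi_\tau(x).
\end{equation*}
On the cluster of $\tau$, these functions reproduce the realization of
$\mathcal U$. For large $C$, they are positive on all other clusters. This
proves (R1).

For $\tau \notin \mathcal T_1$, the function $\psi_\tau$ gives (R2). For
$\tau \cup \nu$, take the combination that gives (R2) for $\nu$, formed with
the new functions $\ell_e$. It is negative at the other points of the
cluster of $\tau$. Adding a large multiple of $\psi_\tau$ leaves these values
unchanged and makes it negative on all other clusters.
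\end{proof}

\subsection{A Tiling That Is Hard to Search}

We apply Lemma \ref{lem:compose} to a variant of the pointer function of
G\"o\"os, Pitassi, and Watson \cite{gpw}, whose adversary argument we also
use. Each bit is encoded as a sum of two bits, a standard way of turning
depth into size \cite{urquhart}.

\begin{proof}[Proof of Theorem \ref{thm:tree}]
\emph{One grid.}
Let $k \geq 2$ and $w = \lceil \log_2(2k^2+1) \rceil$. Consider a
$k \times k$ grid. Each cell holds one of $2k^2+1$ symbols: it is blank, or
it is a \emph{start} or a \emph{link} together with a pointer to a cell. The
grid is \emph{accepted} if
\begin{itemize}
\item some column consists of one start and $k-1$ blanks, and
\item following $k-1$ pointers from that start visits one link in each of
the other columns.
\end{itemize}
The $2k-1$ cells involved are the witness cells. They are uniquely
determined, because the special column is the only one without a link.

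Encode each cell by two strings in $\{0,1\}^w$, and read its symbol from
their sum modulo two through a fixed surjection onto the symbols. Identify
each bit with a complementarity pair, so that a branch assigns values to
$q = 2wk^2$ bits. Let $\mathcal T_1$ consist of the restrictions of accepted
assignments to their witness cells. Let $\mathcal T$ consist of
$\mathcal T_1$ and all rejected assignments. This is a tiling, and the
members of $\mathcal T_1$ have at most $4wk$ elements.

\emph{The problem.}
Let $\mathcal U_0 = \{\emptyset\}$ be the tiling on no pairs, realized in
dimension zero. Obtain $\mathcal U_{j+1}$ from Lemma \ref{lem:compose} with
$\mathcal U = \mathcal U_j$. Then $\mathcal U_k$ is realized in dimension at
most
\begin{equation*}
2q + k \cdot 4wk = 8wk^2 .
\end{equation*}
Given $r$, choose the largest $k$ with $8wk^2 \leq r$. Then $k$ is of order
$(r/\log r)^{1/2}$.

Each member of $\mathcal U_k$ has at most $(k-1)\,4wk + q \leq r$ elements,
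so it is contained in at least a fraction $2^{-r}$ of the branches. Hence
there are at most $2^r$ members. Every pair occurs in some member, because
every grid has rejected assignments. So there are at most $r2^r$ pairs.
Lemma \ref{lem:real}, applied to the vectors $\ell(p_\tau)$, gives a problem
of the stated size that satisfies (i) and (ii).

\emph{Leaves.}
Let $\rho$ be a leaf of a branching proof. Let $\sigma \supseteq \rho$ be a
branch, and let $\tau \subseteq \sigma$ be its member of $\mathcal U_k$. The
multiplier in (\ref{closed}) covers $\sigma$, so it equals $\ell(p_\tau)$.
Its negative set is $\bar\tau$, and therefore
\begin{equation} \label{leaf}
\tau \subseteq \rho .
\end{equation}

\emph{The adversary.}
We descend the tree and treat each copy of the grid separately. A cell is
\emph{touched} when the tree first branches on one of its bits. At that
moment we prescribe its symbol.
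\begin{itemize}
\item If its column has another untouched cell, it is blank.
\item Otherwise it is a start if it is the last untouched cell of its grid,
and a link if not. It points to the most recently touched nonblank cell of
that grid, or anywhere if there is none.
\end{itemize}
Both values of a single bit are compatible with every symbol. So we follow
both children at this node, and in each of them we fix the remaining bits of
the cell so that they encode the prescribed symbol. When the tree later
branches on one of these bits, we follow only the child with the fixed
value.

Let $\rho$ be a leaf reached in this way. Touch all remaining cells in any
order, under the same rule, to obtain a branch $\sigma \supseteq \rho$. In
$\sigma$, every grid is accepted, and its start is the cell touched last. The
member $\tau \subseteq \sigma$ thus consists of the bits of the witness cells
of $k$ grids. By (\ref{leaf}), the starts of these $k$ grids were touched on
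the way to $\rho$. Hence all $k^3$ cells of these grids were touched on the
way to $\rho$.

In the subtree that we followed, every path from the root to a leaf
therefore passes through at least $k^3$ nodes with two children. This subtree
has at least $2^{k^3}$ leaves, which proves (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{clarkson}
K.~L. Clarkson. A bound on local minima of arrangements that generalizes the
upper bound theorem. \emph{Discrete Comput. Geom.}, 10:427--433, 1993.

\bibitem{fk}
M.~L. Flegel and C.~Kanzow. A direct proof for M-stationarity under MPEC-GCQ
for mathematical programs with equilibrium constraints. In
\emph{Optimization with Multivalued Mappings}, pages 111--122. Springer,
2006.

\bibitem{frankl}
P.~Frankl. An extremal problem for two families of sets.
\emph{European J. Combin.}, 3:125--127, 1982.

\bibitem{gfrerer}
H.~Gfrerer. Optimality conditions for disjunctive programs based on
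generalized differentiation with application to mathematical programs with
equilibrium constraints. \emph{SIAM J. Optim.}, 24:898--931, 2014.

\bibitem{gpw}
M.~G\"o\"os, T.~Pitassi, and T.~Watson. Deterministic communication vs.\
partition number. \emph{SIAM J. Comput.}, 47:2435--2450, 2018.

\bibitem{harder1}
F.~Harder. A new elementary proof for M-stationarity under MPCC-GCQ for
mathematical programs with complementarity constraints. arXiv:2011.04474,
2020.

\bibitem{harder2}
F.~Harder. New stationarity conditions between strong and M-stationarity for
mathematical programs with complementarity constraints. Preprint, 2021.

\bibitem{ht}
J.~Herzog and Y.~Takayama. Resolutions by mapping cones.
\emph{Homology Homotopy Appl.}, 4:277--294, 2002.

\bibitem{benders}
J.~Hu, J.~E. Mitchell, J.-S. Pang, K.~P. Bennett, and G.~Kunapuli. On the
global solution of linear programs with linear complementarity constraints.
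\emph{SIAM J. Optim.}, 19:445--471, 2008.

\bibitem{hlzz}
Z.~Hu, X.~Liu, S.~Zeng, and J.~Zhang. Randomized branch methods with inexact
subproblems for Bouligand stationarity in linear and quadratic programs with
complementarity constraints. arXiv:2609.29888, 2026.

\bibitem{kalai}
G.~Kalai. Intersection patterns of convex sets. \emph{Israel J. Math.},
48:161--174, 1984.

\bibitem{km}
G.~Kalai and R.~Meshulam. A topological colorful Helly theorem.
\emph{Adv. Math.}, 191:305--311, 2005.

\bibitem{lpr}
Z.-Q. Luo, J.-S. Pang, and D.~Ralph. \emph{Mathematical Programs with
Equilibrium Constraints}. Cambridge University Press, 1996.

\bibitem{nl}
A.~Nurkanovi\'c and S.~Leyffer. A globally convergent method for computing
B-stationary points of mathematical programs with equilibrium constraints.
arXiv:2501.13835, 2025.

\bibitem{pf}
J.-S. Pang and M.~Fukushima. Complementarity constraint qualifications and
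simplified B-stationarity conditions for mathematical programs with
equilibrium constraints. \emph{Comput. Optim. Appl.}, 13:111--136, 1999.

\bibitem{rao}
W.~Rao. Dimensional colorful Helly theorems and topological variants.
arXiv:2609.36242, 2026.

\bibitem{reiter}
R.~Reiter. A theory of diagnosis from first principles.
\emph{Artificial Intelligence}, 32:57--95, 1987.

\bibitem{ss}
H.~Scheel and S.~Scholtes. Mathematical programs with complementarity
constraints: stationarity, optimality, and sensitivity.
\emph{Math. Oper. Res.}, 25:1--22, 2000.

\bibitem{urquhart}
A.~Urquhart. The depth of resolution proofs. \emph{Studia Logica},
99:349--364, 2011.

\bibitem{wb}
K.~Wang and L.~T. Biegler. Piecewise M-stationarity and convergence of a
bounding algorithm for mathematical programs with complementarity
constraints. arXiv:2603.23389, 2026.

\bibitem{ye}
J.~J. Ye. Necessary and sufficient optimality conditions for mathematical
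programs with equilibrium constraints. \emph{J. Math. Anal. Appl.},
307:350--369, 2005.

\end{thebibliography}

\end{document}
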